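# Tight Inapproximability of Resource Allocation with MDP-Induced Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

When resources enable actions in a Markov decision process (MDP), an agent can bid the MDP itself instead of listing values for exponentially many bundles. Dolgov and Durfee built an auction on this idea and showed that its winner-determination problem is NP-complete. We determine how well the problem can be approximated. With $m$ resource types, nonnegative values and no capacity constraints, a factor of $m$ is trivial. We prove that a factor of $m^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, even for identical agents with 0/1 rewards, at most one resource per action, and horizon at most $m^\varepsilon$. The bound persists with as many as $m$ units of each resource, where explicitly listed bids can be cleared almost optimally. With one unit of each resource and no capacities, the best polynomial-time ratio has order $m/\log m$, assuming the Exponential Time Hypothesis. The proofs do not use the PCP theorem. They also show that the minimum weight of a satisfying assignment of an $m$-input monotone circuit is NP-hard to approximate within $m^{1-\varepsilon}$.

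## 1. Introduction

Combinatorial auctions distribute goods whose worth depends on what they are combined with. Their designers face two obstacles: bidders must describe preferences over exponentially many bundles, and the auctioneer must optimize over the descriptions it receives. A concise bidding language removes the first obstacle, but it may enlarge the second.

Dolgov and Durfee (2006) studied agents that want resources in order to act in stochastic environments. Each agent submits an MDP together with the resource requirements of its actions. The auctioneer then chooses the allocation and the policies in a single mixed integer linear program (MILP), and no bundles are enumerated. They proved the problem NP-complete by a reduction from KNAPSACK, which leaves open whether an efficient method could come close to the optimum.

Some limits follow from known results. An MDP can express a bid for a single bundle, so with $m$ resources a factor of $m^{1/2-\varepsilon}$ is NP-hard (Lehmann, O'Callaghan, & Shoham, 2002; Sandholm, 2002; Zuckerman, 2007). For explicitly listed bids this exponent is tight (Blumrosen & Nisan, 2009), and the ratio improves to $1+\varepsilon$ once each resource has $\Omega(\varepsilon^{-2}\log m)$ units (Lavi & Swamy, 2011). An auctioneer that can only ask for the values of polynomially many bundles is limited to a ratio of order $m/\log m$ (Blumrosen & Nisan, 2009). That bound does not apply to MDP bids, whose purpose is to show the auctioneer the structure behind the values.

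Our main result is that, in the worst case, this structure is of almost no help. *Even when $m^{1-\varepsilon}$ identical agents can all be fully served from one unit of each resource, it is NP-hard to do noticeably better than giving everything to one of them.* The result needs no capacity constraints and extends to large supplies. We also obtain a corresponding bound for a single agent with limited capacity. Finally, for unit supplies without capacities, we determine the trade-off between running time and approximation ratio under the Exponential Time Hypothesis (ETH).

The difficulty is that an MDP can require the presence of a resource but cannot test for its absence. The closest earlier work therefore concerns satisfying a monotone circuit with few true inputs. The strongest NP-hardness factors we know of for that problem are $m^{o(1)}$ (Alekhnovich, Buss, Moran, & Pitassi, 2001; Dinur & Safra, 2004). Polynomial factors have been obtained from average-case conjectures (Charikar, Naamad, & Wirth, 2016), or for nondeterministic circuits that are only promised to accept a monotone set (Umans, 1999). Recent inapproximability results for MDPs, such as those of Gan and Mandal (2026), concern constraints on expected costs.

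We borrow several ideas. Umans (1999) used dispersers to create gaps, and Dobzinski and Vondrák (2012) hid NP witnesses in valuations by list decoding. Marx (2013) used hashing to let a monotone circuit read a sparse input unambiguously, at a cost exponential in the size of the solution. Our new step is to alternate hashing with pruning by resource requirements, at every level of a binary tree over the witness. The MDP then stores only a constant number of hash values at a time, and its size stays polynomial.

Section 2 reviews the model. Section 3 treats a single agent, Section 4 the auction, and Section 5 the trade-off with running time. Section 6 discusses extensions. The proofs of the theorems are in Appendix A.

## 2. Markov Decision Processes as Bids

Let $\mathcal O$ be a set of $m$ resource types. A *bid* is a tuple $\langle\mathcal S,\mathcal A,p,r,\rho,\alpha\rangle$, where:

- $\mathcal S$ and $\mathcal A$ are finite sets of states and actions, and $p$ and $r$ give transition probabilities and rewards.
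- $\rho(a,o)\in\{0,1\}$ indicates whether action $a$ needs resource $o$. At least one action needs nothing.
- $\alpha$ is the distribution of the initial state.

All data are explicit tables of rational numbers, and $L$ denotes the total input length. Resources are not consumed. Given a discount factor $\gamma\in(0,1)$, the value $f(z)$ of a bundle $z\subseteq\mathcal O$ is the largest expected discounted reward attainable with the actions that $z$ enables. It is nondecreasing in $z$ and computable in polynomial time. Allowing history-dependent policies does not change it (Puterman, 1994).

Our lower bounds use a restricted kind of bid. In a *goal bid of horizon $H$*, every action needs at most one resource, and the transition graph is acyclic apart from an absorbing sink. The only reward is one unit at a goal state, which can be reached only at time $H$. Thus

$$f(z)=\gamma^H\operatorname{succ}(z),$$

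where $\operatorname{succ}(z)$ is the best probability of reaching the goal. We measure values in units of $\gamma^H$, so the results hold for every fixed $\gamma$. They also hold for $\gamma=1-1/H$, where this unit is at least $1/4$.

We describe goal bids as procedures with three kinds of steps. A *draw* is a random transition. An *announcement* is a choice among actions that need no resources. To *use* resource $o$, the agent must take an action that needs exactly $o$. An illegal move or a failed check leads to the sink. The state consists of the time and the data that the procedure currently stores.

**Example 1** *A carrier uses permit $o_1$ to cross a bridge and is then sent to one of two depots at random. It may enter the first with either $o_2$ or $o_3$, and the second only with $o_4$. The bundles $\{o_2,o_3,o_4\}$, $\{o_1,o_2\}$ and $\{o_1,o_3,o_4\}$ have success probabilities $0$, $1/2$ and $1$.* □

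## 3. Resource Selection by a Single Agent

We first show that it is hard to tell an agent that needs very few resources from one that needs nearly all of them.

**Theorem 1** *For every $\varepsilon\in(0,1)$ there are a constant $c>0$ and a polynomial-time reduction that maps a 3-CNF formula $\varphi$ to a goal bid on $m$ resources, with horizon at most $m^\varepsilon$, such that:*

1. *If $\varphi$ is satisfiable, there are at least $m^{1-\varepsilon}$ pairwise disjoint bundles, each of size at most $m^\varepsilon$ and success probability $1$.*
2. *If $\varphi$ is unsatisfiable, every bundle of size at most $(1-\varepsilon)m$ has success probability at most $\exp(-m^c)$.*

*The bid has length $m^{O(1)}$, with an exponent independent of $\varepsilon$.*

**Proof:** See Appendix A.1. □

### 3.1 Capacity Constraints

In the single-agent problem of Dolgov and Durfee, resources have capacity costs, and the agent seeks the best bundle within its capacity bounds. Take one capacity, with unit costs and bound $m^\varepsilon$. Since success probabilities can be computed efficiently, Theorem 1 rules out even algorithms that greatly exceed this bound.

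**Corollary 1** *Fix $\varepsilon$ and $c$ as in Theorem 1, and consider goal bids for which some bundle of size at most $m^\varepsilon$ succeeds with certainty. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a bundle of size at most $(1-\varepsilon)m$ with success probability above $\exp(-m^c)$.*

### 3.2 Enforcing Consistency with Few States

We would like the agent to declare a truth assignment and then answer questions about it. An MDP of polynomial size cannot remember the assignment, so the agent might change its answers. A shortage of resources can prevent this.

**Example 2** *Suppose the carrier has $2^{20}$ routes, each requiring its own set of permits, and must take the same route on two trips. The MDP draws a random linear map from 20 bits to 10 and stores the image of the first route. If the carrier's permits allow only four routes, the image identifies the route except with probability at most $6/1024$. A carrier holding every permit has at least $1024$ routes with the same image.* □

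For a long assignment, the MDP cannot even determine which resources the assignment requires. We resolve this circularity recursively. If few strings are possible for each half of the assignment, then few are possible for the whole, and a short fingerprint identifies one of them. The MDP can then check that string's requirements, which reduces the number of possibilities again before the next level.

## 4. Multiagent Resource Allocation

Now let $N$ agents submit bids, and let resource $o$ have $\widehat\rho(o)$ units. An allocation gives agent $i$ a bundle $z_i$, with each $o$ in at most $\widehat\rho(o)$ bundles. Its welfare is $\sum_i f_i(z_i)$. An algorithm has *ratio* $\theta$ if it always attains a $1/\theta$ fraction of the optimal welfare. We make three assumptions here and in Section 5.

1. **One-shot allocation.** Resources are assigned once, and the agents then act independently, as in the original model.
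2. **No capacity constraints.** Every bundle can therefore be evaluated efficiently. This restriction strengthens our lower bounds, and our upper bounds require it.
3. **Nonnegative values.** Every agent has $f_i(\varnothing)\ge0$. We call $f_i(z)-f_i(\varnothing)$ its *gain* from $z$. A ratio achieved for total gain is then also achieved for welfare.

### 4.1 Approximating the Winner-Determination Problem

**Observation 1** *Ratio $m$ is achievable in polynomial time for arbitrary supplies.*

To see this, charge each agent's gain in an optimal allocation to a resource of least supply in its bundle. Some resource $o$ receives at least a $1/m$ share of the total. At most $\widehat\rho(o)$ agents are charged to it, and their bundles lie within $\{o':\widehat\rho(o')\ge\widehat\rho(o)\}$. It therefore suffices to try each $o$, giving this whole set to the at most $\widehat\rho(o)$ agents that gain most from it.

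When every resource has $B$ units, this rule simply gives everything to $B$ agents. It is essentially the best possible.

**Theorem 2** *Fix $\varepsilon\in(0,1)$. Let $B$ and $N$ be polynomial-time computable integer functions of $m$ with $1\le B\le m$ and $2B\le N\le Bm^{1-\varepsilon}$ for large $m$. Given $N$ identical goal bids of horizon at most $m^\varepsilon$, and $B$ units of each resource, it is NP-hard to distinguish the following cases:*

1. *Some allocation lets all $N$ agents succeed with certainty.*
2. *Every allocation has welfare at most $(1+\varepsilon)B$.*

*Consequently, ratio $m^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ at each such supply level.*

**Proof:** See Appendix A.2. □

**Example 3** *Suppose that there is one copy of each permit for every two carriers, the supply level in most of the experiments of Dolgov and Durfee. Suppose also that all carriers can be served. Giving a full set of permits to half of them earns half of the optimum. By Theorem 2, guaranteeing 51% on all such instances is NP-hard.* □

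### 4.2 Relaxations and Certificates

One might try to improve the original MILP by tightening its relaxation. On the instances of Theorem 2, however, any valid upper bound below $N$ proves that the underlying formula is unsatisfiable. Hence no relaxation that can be built and solved in polynomial time has integrality gap at most $m^{1-\varepsilon}$, unless $\mathrm P=\mathrm{NP}$.

The same reasoning applies to the distributed mechanism of Dolgov and Durfee, in which agents solve branch-and-bound subproblems and the auctioneer checks their answers by duality. Unless $\mathrm{NP}=\mathrm{coNP}$, efficiently checkable certificates of polynomial length cannot always establish an upper bound within $m^{1-\varepsilon}$ of the optimum. This holds however much computation the agents contribute.

## 5. Trading Running Time for Welfare

For unit supplies we can be more precise. The following upper bound is known for general valuations (Qiu & Weinberg, 2024). We include a short proof so that both sides of the trade-off can be checked here.

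**Theorem 3** *With one unit of each resource and the assumptions of Section 4, any ratio $\theta\ge1$ is achievable in time $2^{O(m/\theta)}L^{O(1)}$ by a strategy-proof mechanism.*

**Proof:** See Appendix A.3. □

This mechanism uses a bid only to evaluate bundles. Qiu and Weinberg also study its optimality for general valuations. We show that it remains optimal among all algorithms when the valuations are given by explicit MDPs.

**Theorem 4** *Assume ETH. Let $\theta(m)\ge1$ be nondecreasing and polynomial-time computable, with $\theta(m)=o(m/\log m)$. No algorithm achieves ratio $\theta(m)$ in time $2^{o(m/\theta(m))}L^{O(1)}$. This holds with unit supplies and no capacities, for goal bids in which only the initial state is random.*

**Proof:** See Appendix A.4. □

In particular, polynomial time achieves ratio $m/(C\log m)$ for every constant $C$ and large $m$. Under ETH, this order of growth cannot be improved.

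## 6. Generalizations, Extensions, and Conclusions

Our construction also applies to logical bidding languages that allow shared subexpressions.

**Corollary 2** *Fix $\varepsilon\in(0,1)$. Given a circuit of AND and OR gates on $m$ inputs, it is NP-hard to distinguish whether it accepts an input of weight at most $m^\varepsilon$ or rejects every input of weight at most $(1-\varepsilon)m$. This holds for circuits of size $m^{O(1)}$ and depth $O(\log m)$ with unbounded fan-in.*

**Proof:** See Appendix A.5. □

Two restrictions remain open. We do not know whether ratio $m^{1-\varepsilon}$ is NP-hard for a fixed horizon. Nor do we know whether it is NP-hard for deterministic transitions, where our bound assumes ETH.

Our hard bids are large and artificial, so they do not conflict with the good performance that Dolgov and Durfee observed on delivery problems. They show that a guarantee explaining such performance must rest on more than the MDP representation. In the worst case, replacing explicit bids by MDPs raises the best efficient ratio for unit supplies from about $\sqrt m$ to about $m$, and abundant supply no longer helps.

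## Appendix A. Proofs

### A.1 Proof of Theorem 1

Put $\ell=\lceil12/\varepsilon\rceil$. Pad $\varphi$ with unused variables so that it has $n$ variables, indexed $0,\dots,n-1$, and at most $n$ clauses. We take $n$ to be a power of two and sufficiently large in terms of $\ell$. Set

$$q=n^\ell,\qquad \mathcal O=\mathbb F_q^{\ell},\qquad m=q^\ell .$$

Let $\omega$ generate $\mathbb F_q^\times$, and let $\mathbb K$ be the field with $m^5$ elements. Both fields have characteristic two and size polynomial in $n$, so they can be constructed by exhaustive search.

**Two counting lemmas.** Let $\Sigma$ be the list of the $q^4$ vectors

$$b(1,a,\dots,a^{\ell-1})+b'(1,a',\dots,a'^{\,\ell-1}),\qquad a,b,a',b'\in\mathbb F_q .$$

A bundle $z$ *covers* $y\in\mathcal O$ if $y+\sigma\in z$ for every $\sigma\in\Sigma$. The first lemma is a standard property of small-bias sets (Alon, Goldreich, Håstad, & Peralta, 1992).

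**Lemma 1** *A bundle of size at most $(1-1/q)m$ covers fewer than $m/q^2$ vectors.*

**Proof:** Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. Every nontrivial character of $\mathcal O$ has the form $y\mapsto\chi(\langle e,y\rangle)$ with $e\ne0$. Its average over the vectors $b(1,a,\dots,a^{\ell-1})$ equals $\Pr_a[\sum_j e_ja^j=0]$, which is at most $\ell/q$. Its average over $\Sigma$ therefore lies in $[0,(\ell/q)^2]$.

Let $\delta=|z|/m$ and $G(y)=\Pr_{\sigma\in\Sigma}[y+\sigma\in z]$. For uniform $y$, the mean of $G$ is $\delta$. By Parseval's identity its variance is at most $(\ell/q)^4\delta(1-\delta)$. Chebyshev's inequality gives

$$\Pr[G(y)=1]\le\frac{\ell^4}{q^4(1-\delta)}\le\frac{\ell^4}{q^3}<\frac1{q^2}.\qquad\square$$

For $P\in\mathbb F_q[X]$ and $d\in\mathbb F_q$, write

$$E_d(P)=\big(P(d),P(\omega d),\dots,P(\omega^{\ell-1}d)\big)\in\mathcal O .$$

The second lemma is the folded Reed–Solomon argument of Guruswami and Rudra (2008) and Guruswami, Umans, and Vadhan (2009).

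**Lemma 2** *Let $Z\subseteq\mathcal O$ with $|Z|<m/q^2$. At most $m$ polynomials $P$ of degree below $n$ satisfy $E_d(P)\in Z$ for at least $q/2$ values of $d$.*

**Proof:** Put $h=q/n^2$, so that $h^\ell=m/q^2>|Z|$. By counting coefficients, some nonzero polynomial $F$ over $\mathbb F_q$ in $\ell$ variables, of degree below $h$ in each, vanishes on $Z$. If $P$ is as in the statement, then

$$F\big(P(X),P(\omega X),\dots,P(\omega^{\ell-1}X)\big)$$

has at least $q/2$ roots and degree below $\ell hn\le q/2$. It is therefore zero.

Choose $\beta$ in the algebraic closure of $\mathbb F_q$ with $\beta^{q-1}=\omega$. Then $\beta^{q^j}=\omega^j\beta$, so $\beta$ has degree $q-1\ge n$ over $\mathbb F_q$. In particular, $P(\beta)$ determines $P$. Moreover, $P(\omega^j\beta)=P(\beta)^{q^j}$, so $P(\beta)$ is a root of

$$F(Y,Y^q,\dots,Y^{q^{\ell-1}}).$$

Since $h\le q$, distinct monomials of $F$ give distinct powers of $Y$. This polynomial is thus nonzero, and its degree is below $q^\ell=m$. □

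**Strings and claims.** An *interval* is $\{0,\dots,n-1\}$ or a set obtained from it by repeated halving. There are fewer than $2n$ intervals. For a string $u\in\{0,1\}^I$ on an interval $I$, let

$$P_u(X)=\sum_{i\in I}u_iX^i .$$

The *fingerprint* of $u$ at $x\in\mathbb K$ is $P_u(x)$. A *test* is one of the following maps from strings to $\mathcal O$:

- $T_d(u)=E_d(P_u)$, for $d\in\mathbb F_q$;
- $T^i(u)=(u_i,0,\dots,0)$, for $0\le i<n$, with $u_i$ read as $0$ when $i\notin I$.

The fingerprint of a string is the sum of the fingerprints of its two halves, and the same holds for every test.

A *claim* is a tuple $(I,v,T,y)$ consisting of an interval, an element of $\mathbb K$, a test, and an element of $\mathcal O$. Given $x$, a string $u$ on $I$ *fits* the claim if $P_u(x)=v$ and $T(u)=y$.

**The bid.** The agent first announces a shift $\tau\in\mathcal O$, which is stored. It reaches the goal by passing $2n^5$ consecutive trials. Each trial repeatedly reduces a claim to a smaller one, in the manner of an interactive proof. All draws are uniform.

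1. A point $x\in\mathbb K$ is drawn. The agent announces $v\in\mathbb K$.
2. A clause of $\varphi$ is drawn. The agent announces one of its literals, say the one made true by giving variable $i$ the value $b$. The current claim is $(\{0,\dots,n-1\},v,T^i,(b,0,\dots,0))$.
3. While the current claim $(I,v,T,y)$ has $|I|>1$, the following *round* is played.
   - An element $d\in\mathbb F_q$ is drawn. The agent announces $y'\in\mathcal O$.
   - The agent uses $\tau+y'+\sigma$ for each $\sigma\in\Sigma$ in turn.
   - The agent announces $v_0\in\mathbb K$ and $y_0,y_0'\in\mathcal O$. These determine $v_1=v-v_0$, $y_1=y-y_0$ and $y_1'=y'-y_0'$.
   - With $I_0,I_1$ the halves of $I$, the next claim is drawn from the four claims
   $$(I_e,v_e,T,y_e),\qquad (I_e,v_e,T_d,y'_e),\qquad e\in\{0,1\}.\tag{1}$$
   The other data of the round are erased.
4. When $|I|=1$, the trial is passed if one of the two strings on $I$ fits the claim.

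All successful runs have the same length, which is $O(n^5q^4\log n)\le q^6\le m^\varepsilon$. A state holds at most three elements of $\mathbb K$ and five of $\mathcal O$. The time, clause, interval, test and $d$ together have at most $m$ possible values. There are therefore $O(m^{21})$ states and $O(m^7)$ actions, and the tables can be written in polynomial time.

**Satisfiable formulas.** Let $w$ satisfy $\varphi$, and define

$$Q=\{T_d(w|_I)+\sigma:\ I\text{ an interval with }|I|>1,\ d\in\mathbb F_q,\ \sigma\in\Sigma\}.$$

Then $|Q|\le nq^5\le q^6\le m^\varepsilon$. An agent holding $\tau+Q$ announces $\tau$ and answers every question according to $w$. Each claim on $I$ is then fitted by $w|_I$, and each required resource is available. Hence $\operatorname{succ}(\tau+Q)=1$ for every $\tau$.

A given translate of $Q$ meets $\tau+Q$ for at most $|Q|^2$ shifts $\tau$. Greedy selection therefore gives at least $m/q^{12}\ge m^{1-\varepsilon}$ pairwise disjoint translates.

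**Unsatisfiable formulas.** Fix a bundle $z$ with $|z|\le(1-\varepsilon)m\le(1-1/q)m$, and fix the announced shift $\tau$. Let

$$Z=\{y:\ z\text{ covers }\tau+y\}.$$

The agent can survive a round only by announcing $y'\in Z$. By Lemma 1, $|Z|<m/q^2$.

We define two classes of strings recursively. On a singleton interval, both strings are *candidates* and both are *viable*. On a longer interval, a string is a candidate if both halves are viable. A candidate $u$ is viable if $T_d(u)\in Z$ for at least $q/2$ values of $d$. By Lemma 2, each interval has at most $m$ viable strings, and hence at most $m^2$ candidates. These classes depend only on $z$ and $\tau$.

Call $x$ *separating* if, on every interval, distinct candidates have distinct fingerprints at $x$. Two distinct strings on an interval have equal fingerprints at fewer than $n$ points. The number of nonseparating points is thus at most

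$$2n\cdot\frac{m^4}{2}\cdot n\le\frac{|\mathbb K|}{2}.$$

Fix a separating $x$. Call a claim *true* if a viable string fits it, and *false* otherwise.

**Lemma 3** *If a round starts with a false claim, then under any policy, with probability at least $1/8$, the agent fails or the next claim is false.*

**Proof:** Let the claim be $(I,v,T,y)$. Call $d$ *safe* if some announcements with $y'\in Z$ make all four claims in (1) true.

Suppose that $d$ is safe. The two claims on $I_e$ are fitted by viable strings with the same fingerprint $v_e$. Since $x$ is separating, these strings coincide. Joining the strings for $e=0$ and $e=1$ gives a candidate $u$ on $I$ with

$$P_u(x)=v,\qquad T(u)=y,\qquad T_d(u)=y'\in Z.$$

At most one candidate on $I$ has fingerprint $v$, so every safe $d$ yields the same $u$. This string fits the false claim, and so it is not viable. Consequently, fewer than $q/2$ values of $d$ are safe.

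If the drawn $d$ is not safe, the agent either fails or produces at least one false claim in (1). That claim is selected with probability at least $1/4$. □

Now consider a trial, conditioned on any earlier history. With probability at least $1/2$, the point $x$ is separating. Once $v$ is announced, at most one viable assignment to all $n$ variables has fingerprint $v$. If there is none, the first claim is false. If there is one, it violates a clause. That clause is drawn with probability at least $1/n$, and the first claim is then false whichever literal is announced.

There are $\log_2n$ rounds, and a false claim on a singleton fails step 4. By Lemma 3, the trial fails with probability at least

$$\frac12\cdot\frac1n\cdot8^{-\log_2n}=\frac1{2n^4}.\tag{2}$$

It follows that

$$\operatorname{succ}(z)\le\Big(1-\frac1{2n^4}\Big)^{2n^5}\le e^{-n}.$$

Since $m=n^{\ell^2}$, the theorem holds with $c=1/\ell^2$. □

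### A.2 Proof of Theorem 2

Apply Theorem 1 with $\varepsilon/3$, padding the formula so that $m$ is large, and give every agent the resulting bid.

If the formula is satisfiable, each of the disjoint bundles can be given to $B$ agents. This serves all $N\le Bm^{1-\varepsilon}$ agents.

Otherwise, consider any allocation. There are $Bm$ units in total, so at most

$$\frac{B}{1-\varepsilon/3}\le(1+\varepsilon/2)B$$

agents hold more than $(1-\varepsilon/3)m$ resources. Each of them contributes at most $1$. The remaining agents together contribute at most $m^2\exp(-m^c)\le\varepsilon/2$. The welfare is thus at most $(1+\varepsilon)B$.

For the last assertion, use the gap just proved with $\varepsilon/2$ and $N=\lfloor Bm^{1-\varepsilon/2}\rfloor$. The ratio between the two cases exceeds $m^{1-\varepsilon}$ for large $m$. □

### A.3 Proof of Theorem 3

Put $k=\min\{m,\lceil4m/\theta\rceil\}$. In time $2^{O(k)}m^{O(1)}$ one can construct a family of colorings $\mathcal O\to\{1,\dots,k\}$ such that every set of at most $k$ resources is colored injectively by some member (Naor, Schulman, & Srinivasan, 1995).

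For each coloring, find the best allocation that keeps every color class together. This takes $2^k$ evaluations of each bid, followed by dynamic programming over agents and sets of colors in $O(3^kN)$ steps. Return the best allocation found.

If $k=m$, the result is optimal. Otherwise, fix an optimal allocation and call a nonempty bundle *large* if it has more than $k/2$ resources, and *small* if not.

There are at most $2m/k$ large bundles. Giving everything to one of their owners therefore earns at least a $k/(2m)$ fraction of their total gain.

Order the small bundles by decreasing gain per resource, and take the longest prefix that contains at most $k$ resources. The prefix either includes all small bundles or contains more than $k/2$ resources. In both cases it earns at least a $k/(2m)$ fraction of their total gain. Some coloring is injective on its resources, so its agents can receive disjoint unions of color classes that contain their bundles.

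The algorithm considers both allocations, and the better one earns at least $k/(4m)\ge1/\theta$ of the optimal gain. Finally, the algorithm maximizes welfare over a set of allocations that does not depend on the bids. Vickrey–Clarke–Groves payments over this set make it strategy-proof (Nisan & Ronen, 2007). □

### A.4 Proof of Theorem 4

The proof combines hashing in the manner of Marx (2013) with two published results.

- **Sparsification** (Impagliazzo, Paturi, & Zane, 2001). Under ETH there is $\eta>0$ such that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{\eta n})$.
- **Strong extractors of linear degree** (Zuckerman, 2007). For every fixed $\delta\in(0,1)$ and large $b$ there is a polynomial-time computable map
$$\operatorname{Ext}:\{0,1\}^b\times\{1,\dots,D\}\to\{0,1\}^{\lfloor\delta b/2\rfloor},\qquad D=O_\delta(b),$$
with the following property. If $u$ is uniform on a set of at least $2^{\delta b}$ strings, and $d$ is uniform and independent, then $(d,\operatorname{Ext}(u,d))$ is within total variation distance $1/4$ of uniform.

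The extractor property survives truncating the output. By repeating all seeds equally often, we may assume $D\ge b$.

Write $k(m)=m/\theta(m)$, and suppose that an algorithm has ratio $\theta(m)$ and running time $2^{o(k(m))}L^a$, with $a\ge1$. Let $t\ge5$ be a constant to be chosen later.

**Parameters.** Given a formula with $n$ clauses, split the clauses into $t$ groups of at most $\lceil n/t\rceil$ each. A *block* for a group is a string of $b=3\lceil n/t\rceil$ bits encoding an assignment to its variables. Take the extractor with $\delta=1/t$.

Let $j\ge0$ be least such that $m=tD2^j$ satisfies

$$k(m)>t(2t+1)D.\tag{3}$$

Such a $j$ exists because $k(m)\to\infty$, and $j\ge1$ because $k(tD)\le tD$. Since $\theta$ is nondecreasing, minimality gives

$$k(m)\le2k(m/2)\le2t(2t+1)D=O_t(n).$$

Hence $\log m=o(k(m))=o(n)$. For large $n$ we thus have $j\le b/(2t)$, and we truncate the extractor's output to $j$ bits.

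**The bids.** The resources are the $m$ triples $(i,d,y)$ with $1\le i\le t$, $1\le d\le D$ and $y\in\{0,1\}^j$. There are $N=2^j$ agents, indexed by $\tau\in\{0,1\}^j$. Agent $\tau$ *presents* block $u$ for group $i$ by using, in turn, the resources

$$(i,\ d,\ \operatorname{Ext}(u,d)\oplus\tau),\qquad d=1,\dots,D.$$

The initial state contains a uniform $x\in\mathbb F_{2^b}$. The fingerprint of a block $u$ consists of the first $\lceil4b/t\rceil$ bits of the product $xu$. Two distinct blocks have equal fingerprints with probability at most $2^{-4b/t}$.

The agent first announces one fingerprint for each group, and all $t$ are stored. Then, for each pair of groups in turn, it announces and presents a block for each of the two. The blocks must satisfy their groups' clauses, agree on shared variables, and have the stored fingerprints. They are erased before the next pair. Passing every pair leads to the goal.

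All transitions are deterministic. For large $n$, states and actions are described by $O(b)$ bits, with an absolute constant. Thus $L=2^{O(n/t)}$.

**The gap.** If the formula is satisfiable, all agents present the blocks of one satisfying assignment. Different agents need disjoint sets of resources, so the optimal welfare is $N$.

Suppose that it is unsatisfiable, and consider an agent holding at most $DN/2$ resources. For each group $i$, the agent holds $(i,d,y)$ for at most half of the pairs $(d,y)$. It can therefore present fewer than $2^{b/t}$ blocks for that group. Otherwise a uniformly chosen presentable block would make $(d,\operatorname{Ext}(u,d))$ land with certainty in a set of density at most $1/2$, contradicting the extractor property.

Except with probability at most

$$t\,2^{2b/t}\,2^{-4b/t}\le1/N,$$

the presentable blocks of each group have distinct fingerprints. In that event the agent must present the same block for a group every time. Passing all pairs would then give a satisfying assignment. So its success probability is at most $1/N$.

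Fewer than $2t$ agents can hold more than $DN/2$ resources. Every allocation therefore has welfare at most $2t+1$.

By (3), $\theta(m)<N/(2t+1)$. Running the algorithm and evaluating its allocation thus decides satisfiability in time $2^{o(n)+O(an/t)}$. For a sufficiently large constant $t$, this contradicts ETH. □

### A.5 Proof of Corollary 2

Take the construction of Appendix A.1 with a single trial, and introduce one input for each resource. Replace each announcement by an OR over its choices, and each draw by an AND over its outcomes. Replace the resource uses of a round by one AND of the corresponding inputs and the continuation. The final checks become constants.

The resulting monotone circuit has size $m^{O(1)}$ and depth $O(\log n)$. It accepts a bundle exactly when the agent can pass the trial with certainty. If $\varphi$ is satisfiable, it accepts $Q$, which has at most $m^\varepsilon$ elements. Otherwise, by (2), it rejects every bundle of size at most $(1-\varepsilon)m$. □
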